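\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{A short convergence proof for the Generalized Super-Twisting Observer
of a class of interconnected systems with uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the finite-time convergence theorem of Tafat, Moreno
and Streif for the Generalized Super-Twisting Observer (GSTO). The theorem
concerns second-order subsystems with noise-free outputs. Their measured
channels are coupled in cascade, with a bound linear in the estimation error,
and their unmeasured channels are coupled and perturbed arbitrarily, with an
affine bound. One explicit, locally Lipschitz Lyapunov function yields global
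finite-time convergence for all positive gains, once the scaling parameter is
large enough. No preliminary boundedness argument and no
subsystem-by-subsystem convergence argument are needed. An example shows that
the error can diverge if the cascade condition is dropped.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\IEEEPARstart{S}{tate} estimation in a network of uncertain systems must cope
with unknown inputs that do not vanish and with errors that spread between
subsystems. For a single second-order system, bounded unknown inputs in the
unmeasured channel are rejected exactly by the Super-Twisting Algorithm (STA)
\cite{levant} and by the Generalized Super-Twisting Observer (GSTO)
\cite{moreno2013,salgado}. Tafat, Moreno and Streif \cite{tafat} extended the
GSTO to networks in which the measured channels are coupled in cascade and the
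unmeasured ones arbitrarily. Their main theorem states that, under linear and
affine bounds on these two couplings, the observer converges in finite time
for all positive gains and every large enough scaling parameter.

The only earlier proof of this theorem that we know of is the one in
\cite{tafat}. It rests on the quadratic Lyapunov function (LF) of Moreno and
Osorio \cite{osorio}, whose gradient is unbounded near zero output error. As a
result, the LF is shown to decrease only where the error of each subsystem
dominates the coupling in its measured channel. The argument then passes to
ultimate boundedness, and finally to an induction along the cascade, in which
further observer parameters are taken large. Differentiable LFs for the STA
and its relatives are available \cite{aldana,cruz,zapf}, but those works treat
suitably chosen gains, whereas the theorem allows all positive ones.

This letter proves the theorem with a single Lyapunov inequality that is valid
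on the whole error space. The ingredients have well-known precedents. Making an
energy function strict by a small cross term is classical \cite{malisoff}. The
closest construction is that of Laghrouche, Harmouche and Chitour
\cite{laghrouche}, who combine a power of an energy with a bilinear cross term
for homogeneous super-twisting algorithms. LFs with different degrees at the
origin and at infinity appear in Andrieu, Praly and Astolfi \cite{andrieu}, and
are used for sliding-mode differentiators in \cite{moreno2022}. High-gain
scaling, also used in \cite{tafat}, and weighted sums of LFs are standard
\cite{khalil}. Our contribution is a reshaping of the GSTO energy for which the
dissipation, both couplings and the non-vanishing uncertainty all admit
\emph{quadratic} bounds, so that the network can be handled like a linear
cascade. Section \ref{sec:problem} states the theorem, and Section
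\ref{sec:proof} proves it without using any result of the works above. Section
\ref{sec:example} examines the cascade condition on an example, and Section
\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement and main results}
\label{sec:problem}
The plant studied in \cite{tafat} consists of the subsystems
\begin{equation}
\Sigma_i:\;
\begin{cases}
\dot x_{i1}=f_{i1}(y,u,\chi_i)+g_i(y,u,t)\,x_{i2},\\
\dot x_{i2}=f_{i2}(x,u)+\delta_i(x,u,w,t),
\end{cases}
\label{eq:plant}
\end{equation}
for $i=1,\dots,N$, where $\chi_i=(x_{12},\dots,x_{(i-1)2})$ and $\chi_1$ is
empty. The state is $x\in\R^{2N}$ and the output is
$y=(x_{11},\dots,x_{N1})$. The input $u$ and the functions $f_{ij}$, $g_i$ are
known, while $w$ and $\delta_i$ are not. The $f_{i1}$ and $g_i$ are continuous,
with $0<g_{i,m}\le g_i\le g_{i,M}$, and the $f_{i2}$ may be discontinuous or
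multivalued. The plant is assumed to have a solution in the sense of Filippov
\cite{filippov}.

With $e=\hat x-x$ and $\hat\chi_i=(\hat x_{12},\dots,\hat x_{(i-1)2})$, the
observer is
\begin{equation}
\hat\Sigma_i:\;
\begin{cases}
\dot{\hat x}_{i1}=-\gamma l_{i1}g_i\phi_{i1}(e_{i1})
   +f_{i1}(y,u,\hat\chi_i)+g_i\hat x_{i2},\\
\dot{\hat x}_{i2}=-\gamma^2 l_{i2}g_i\phi_{i2}(e_{i1})+f_{i2}(\hat x,u),
\end{cases}
\label{eq:observer}
\end{equation}
where
\begin{equation}
\begin{split}
\phi_{i1}(z)&=\mu_{i1}|z|^{\frac12}\sign(z)+\mu_{i2}z,\\
\phi_{i2}(z)&=\Big(\tfrac12\mu_{i1}^2
   +\tfrac32\mu_{i1}\mu_{i2}|z|^{\frac12}\Big)\sign(z)+\mu_{i2}^2z .
\end{split}
\label{eq:phi}
\end{equation}
Its solutions are also Filippov solutions, so that $\sign(0)=[-1,1]$.

\begin{rem}
Two evident misprints of \cite{tafat} are corrected here. The term
$g_N\hat x_{N2}$ is missing from the last block of its observer, and its error
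equation has $g_1e_{i2}$ in place of $g_ie_{i2}$.
\end{rem}

The couplings and uncertainties act on the error through
\begin{align*}
\rho_{i1}&=f_{i1}(y,u,\hat\chi_i)-f_{i1}(y,u,\chi_i),\\
\rho_{i2}&=f_{i2}(\hat x,u)-f_{i2}(x,u)-\delta_i(x,u,w,t).
\end{align*}
The following hypothesis is Assumption 1 of \cite{tafat}, with its cascade
condition written into the range of the first sum.

\begin{asm}
\label{asm:bounds}
For some nonnegative constants $\tilde\alpha_{ij}$, $\tilde\beta_{ij}$,
$\alpha_{ij}$, $\beta_{ij}$, all values of $\rho_{i1}$ and $\rho_{i2}$ satisfy
\begin{equation}
\begin{split}
|\rho_{i1}|&\le\sum_{j<i}
  \big(\tilde\alpha_{ij}|e_{j1}|+\tilde\beta_{ij}|e_{j2}|\big),\\
|\rho_{i2}|&\le\alpha_{i0}+\sum_{j=1}^N
  \big(\alpha_{ij}|e_{j1}|+\beta_{ij}|e_{j2}|\big).
\end{split}
\label{eq:bounds}
\end{equation}
\end{asm}

The main result is Theorem 1 of \cite{tafat}, with the quantifiers made
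explicit and a bound on the convergence time added.

\begin{thm}
\label{thm:main}
Let Assumption \ref{asm:bounds} hold, and fix any gains $l_{ij}>0$ and
$\mu_{ij}>0$. There exist $\gamma_0>0$ and $C>0$, depending only on these
gains, on the $g_{i,m}$ and on the constants in \eqref{eq:bounds}, such that
the following holds for every $\gamma\ge\gamma_0$. The origin $e=0$ is Lyapunov
stable. Along every solution of \eqref{eq:plant} and \eqref{eq:observer}, from
any initial state at any time $t_0$, the error is bounded, and
$\hat x(t)=x(t)$ at all times $t\ge t_0+T$ at which the solution is defined,
where
\[
T=\frac{C}{\gamma}\bigg[\sum_{i=1}^N\Big(\phi_{i1}^2\big(e_{i1}(t_0)\big)
  +\frac{e_{i2}^2(t_0)}{\gamma^2l_{i2}}\Big)\bigg]^{\frac12}.
\]
\end{thm}

\begin{rem}
The threshold $\gamma_0$ does not depend on the initial error, and the
$\mu_{ij}$ need not be large. Since $e$ is bounded, the observer state cannot
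escape to infinity while the plant solution exists.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence proof using a Lipschitz Lyapunov function}
\label{sec:proof}
Along any solution, $e$ is locally absolutely continuous and satisfies, almost
everywhere (a.e.),
\begin{align*}
\dot e_{i1}&=-\gamma l_{i1}g_i\,p_i+g_ie_{i2}+\rho_{i1},
  & p_i&=\phi_{i1}(e_{i1}),\\
\dot e_{i2}&=-\gamma^2l_{i2}g_i\,q_i+\rho_{i2},
  & q_i&\in\phi_{i2}(e_{i1}).
\end{align*}
At a discontinuity, $\rho_{i2}$ is a limit of convex combinations of its values
at nearby states. It still obeys \eqref{eq:bounds}, because that bound is
continuous in $e$.

We first study one subsystem. We drop the index $i$ from everything except its
LF, and set
\[
z=e_{1},\qquad v=\frac{e_{2}}{\gamma\sqrt{l_{2}}},\qquad
d_1=\frac{\rho_{1}}{\gamma},\qquad d_2=\frac{\rho_{2}}{\gamma\sqrt{l_{2}}}.
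\]
With $a=l_{1}/\sqrt{l_{2}}$ and $h=\sqrt{l_{2}}\,g$, the error equation becomes
\begin{equation}
\dot z=\gamma h\,(v-ap)+\gamma d_1,\qquad \dot v=-\gamma h\,q+d_2 .
\label{eq:scaled}
\end{equation}
This is a damped oscillator with restoring force $q$ and energy $r^2/2$, where
we define
\[
r=\sqrt{p^2+v^2},\qquad \sigma=\frac{r}{1+r}.
\]

The key observation is that the discontinuous force, once multiplied by
$\sigma$, obeys the same bounds as a linear one. Namely, with
$k=\mu_1^2+2\mu_2+2/\mu_1^2+1/\mu_2\ge1$,
\begin{equation}
\sigma pq\ge \frac{p^2}{k},\quad \sigma|q|\le kr,\quad
|z|\le k\sigma r,\quad zq\le p^2 .
\label{eq:four}
\end{equation}
For $z=0$ these are immediate, since then $p=0$ and $|q|\le k$. For $z\ne0$,
\eqref{eq:phi} shows that $q$ has the sign of $p$ and that
\[
\frac{1+|p|}{k}\le\frac{\mu_1^2}{2}+\mu_2|p|\le|q|
\le\frac{\mu_1^2}{2}+\frac{3\mu_2}{2}|p|\le k(1+|p|).
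\]
Since $|p|\le r$ implies $|p|\le\sigma(1+|p|)\le r$, the first two inequalities
follow. The third is obtained by adding $|z|\le r^2/\mu_1^2$ and
$r|z|\le r^2/\mu_2$. The fourth holds because
$p^2-zq=\frac12\mu_1|z|^{1/2}|p|$.

We therefore choose an LF that multiplies the derivative of the energy by
$\sigma$, and add a cross term:
\begin{equation}
V_i=\int_0^{r}\frac{s^2}{1+s}\,ds-\varepsilon zv,\qquad
\varepsilon=\frac{a}{3k(1+a^2)}\le\frac1{6k}.
\label{eq:LF}
\end{equation}
The integrand lies between $s^2/(1+r)$ and $\sigma s$, so the integral lies
between $\sigma r^2/3$ and $\sigma r^2/2$. Moreover
$|\varepsilon zv|\le\sigma r^2/6$ by \eqref{eq:four}. Hence
\begin{equation}
\tfrac16\,\sigma r^2\le V_i\le\sigma r^2\le r^3 .
\label{eq:sandwich}
\end{equation}

To differentiate $V_i$, note that
$p^2=\mu_1^2|z|+2\mu_1\mu_2|z|^{3/2}+\mu_2^2z^2$ is locally Lipschitz in $z$,
with derivative $2q$ for $z\neq0$. Along a solution, $p^2$ is thus locally
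absolutely continuous and $\frac{d}{dt}p^2=2q\dot z$ a.e. This includes the
times at which $z=0$, because an absolutely continuous function has derivative
zero a.e.\ on its zero set, so both sides vanish a.e.\ there. The integral in
\eqref{eq:LF} is a $C^1$ function of $r^2/2\in[0,\infty)$ with derivative
$\sigma$. So $V_i$ is locally absolutely continuous in time and, by
\eqref{eq:scaled}, a.e.
\begin{align*}
\dot V_i&=(\sigma q-\varepsilon v)\,\dot z+(\sigma v-\varepsilon z)\,\dot v\\
&=-\gamma h\big[a\sigma pq+\varepsilon(v^2-apv-zq)\big]\\
&\quad+\gamma(\sigma q-\varepsilon v)\,d_1+(\sigma v-\varepsilon z)\,d_2 .
\end{align*}
By \eqref{eq:four}, $a\sigma pq\ge3\varepsilon(1+a^2)p^2$ and $zq\le p^2$.
Together with $apv\le\frac12(a^2p^2+v^2)$, this shows that the square bracket
is at least $\varepsilon r^2/2$. Also by \eqref{eq:four},
$|\sigma q-\varepsilon v|\le2kr$ and $|\sigma v-\varepsilon z|\le2\sigma r$.
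Restoring the index, we obtain, with no restriction on the state,
\begin{equation}
\dot V_i\le-2\gamma c\,r_i^2+2\gamma k_ir_i|d_{i1}|+2\sigma_ir_i|d_{i2}|,
\label{eq:single}
\end{equation}
where $c=\frac14\min_i\varepsilon_i\sqrt{l_{i2}}\,g_{i,m}>0$.

We now turn to the network. Let $R^2=\sum_jr_j^2$ and $\gamma\ge1$. Substituting
$|e_{j1}|\le r_j/\mu_{j2}$ and $|e_{j2}|\le\gamma\sqrt{l_{j2}}\,r_j$ into
\eqref{eq:bounds} and dividing by $\gamma$ gives a constant $K>0$, independent
of $\gamma$, such that
\[
d_{i1}^2\le K^2\sum_{j<i}r_j^2,\qquad |d_{i2}|\le K(1+R).
\]
Since $r_i\le R$, we have $\sigma_i(1+R)\le R$. The last term of
\eqref{eq:single}, which contains the non-vanishing uncertainty, is therefore
at most $2KR^2$. For the middle term we use
$2k_ir_i|d_{i1}|\le cr_i^2+k_i^2d_{i1}^2/c$. With $M=\max_i(k_iK/c)^2$, this
gives
\begin{equation}
\dot V_i\le-\gamma c\Big(r_i^2-M\sum_{j<i}r_j^2\Big)+2KR^2 .
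\label{eq:coupled}
\end{equation}
Define
\[
V=\sum_{i=1}^N\theta_iV_i,\qquad \theta_i=(1+M)^{N-i},\qquad
\Theta=\sum_{i=1}^N\theta_i .
\]
The geometric sum gives $\theta_j-M\sum_{i>j}\theta_i=1$ for every $j$, so
\eqref{eq:coupled} yields $\dot V\le-(\gamma c-2K\Theta)R^2$. Also
$V\le\Theta R^3$ by \eqref{eq:sandwich}. Consequently, for
$\gamma\ge\gamma_0:=\max\{1,4K\Theta/c\}$,
\begin{equation}
\dot V\le-\frac{\gamma c}{2}R^2
\le-\frac{\gamma c}{2}\Big(\frac V\Theta\Big)^{\frac23}\quad\text{a.e.}
\label{eq:final}
\end{equation}

The function $V$ is continuous in $e$, and by \eqref{eq:sandwich} it is
positive definite and radially unbounded. As it does not increase along
solutions, $e$ is bounded and the origin is stable. We finish with the usual
finite-time argument \cite{bhat}. By \eqref{eq:final}, while $V>0$ the quantity
$(V/\Theta)^{1/3}$ decreases at a rate of at least $\gamma c/(6\Theta)$, from
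an initial value of at most $R(t_0)$. Hence $V$, and with it $e$, is zero from
the time $t_0+6\Theta R(t_0)/(\gamma c)$ onward. This proves Theorem
\ref{thm:main} with $C=6\Theta/c$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical example}
\label{sec:example}
The role of the cascade can be seen on the plant
\begin{equation}
\begin{aligned}
\dot x_{11}&=x_{12}-\kappa x_{22}, &\qquad \dot x_{12}&=\delta_1,\\
\dot x_{21}&=x_{22}-2x_{12}, &\qquad \dot x_{22}&=\delta_2,
\end{aligned}
\label{eq:example}
\end{equation}
with $|\delta_i|\le1$ and observer gains $l_{ij}=\mu_{ij}=1$.

For $\kappa=0$, Theorem \ref{thm:main} applies. The constants of the proof are
$k_i=6$, $\varepsilon_i=1/36$, $c=1/144$ and $K=2$, which give
$\gamma_0\approx3.4\times10^9$. They were chosen to keep the proof short and
are not intended for tuning.

For $\kappa=2$, the measured channels form a loop, although $y$ and $\dot y$
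still determine the state. Let the observer copy both couplings, so that
$\rho_{11}=-2e_{22}$ and $\rho_{21}=-2e_{12}$, and let $\delta_i=0$. The error
equation then has solutions with $e_{11}=e_{21}=z$ and $e_{12}=e_{22}=-\eta$,
where
\[
\dot z=\eta-\gamma\phi_{11}(z),\qquad \dot\eta=\gamma^2\phi_{12}(z).
\]
Start from $z(t_0)>0$ and $\eta(t_0)>0$. While $z>0$, the variable $\eta$
increases, so $\dot z>0$ whenever $\gamma\phi_{11}(z)<\eta(t_0)$. Hence $z$
never reaches zero. The solution exists for all $t\ge t_0$, because the
right-hand side grows at most linearly, and $\dot\eta\ge\gamma^2/2$ throughout.
The error is thus unbounded for every $\gamma>0$.

The cascade condition therefore cannot simply be removed. The example also
shows that ultimate boundedness, which is asserted in \cite[Sec.~III]{tafat}
for arbitrary measured-channel couplings without self-coupling, fails in that
generality. The proof in Section \ref{sec:proof} does not use this assertion.

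%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
Under the assumptions of \cite{tafat}, global finite-time convergence of the
interconnected GSTO, for all positive gains and all large $\gamma$, follows
from four scalar inequalities and one weighted sum. The factor
$\sigma=r/(1+r)$ gives the discontinuous injection linear bounds and also
absorbs the non-vanishing uncertainty. The resulting Lyapunov inequality holds
everywhere, so boundedness, stability and a bound on the convergence time are
obtained together. Measurement noise and sharp values of $\gamma_0$ have not
been addressed.

\end{document}
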